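# Exact and Certifiable Bounds for Fairness with Noisy Protected Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints are often imposed on a proxy $\hat G$ because the protected group $G$ is not recorded. Wang et al. (2020) bound the resulting violation on a true group by a total variation distance, and bound that distance by the proxy's error rate when the proxy preserves group sizes. We first replace their bound by the exact worst-case violation, for every joint distribution of $G$ and $\hat G$. We then determine, up to constant factors, how tightly this value can be certified from a finite auxiliary sample. For a proxy with $K$ values, and fixed group size and noise level, a certificate within a factor $1+\epsilon$ takes $K^{1-\Theta(\epsilon)}$ samples, so most proxy values need never be observed. Finally, we train robustly fair models without knowing the noise model, at a rate that is minimax optimal in the sample size, the number of proxy values, the group size and the size of the model class.

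## 1 Introduction

Criteria such as demographic parity and equality of opportunity [3] compare a classifier's behavior across protected groups. Many datasets contain only a proxy for the group, such as a predicted label, a surname or a zip code. The link between proxy and group must then be inferred from a separate, usually small, auxiliary sample.

Wang et al. [1] analyze the *naïve approach*, which enforces the constraints on the proxy groups. Their Theorem 1 bounds the violation on true group $j$ by the total variation (TV) distance between the data distributions given $G=j$ and given $\hat G=j$. Their Lemma 1 bounds this unobservable distance by $P(\hat G\ne G\mid G=j)$, provided that $P(\hat G=j)=P(G=j)$. They also give a robust training method, whose guarantee takes the table $P(G=j\mid\hat G=k)$ as exact.

These hypotheses often fail. Random label flips change group sizes, zip codes are not in bijection with groups, and the table may have more entries than there are auxiliary records. We therefore ask what the naïve approach guarantees for an arbitrary proxy, and how much auxiliary data a fairness guarantee requires.

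**Contributions:**

1. We find the exact worst-case violation $\Gamma_j$ of the naïve approach, with no assumption on the proxy (Theorem 1). It never exceeds the error-rate bound of [1] when that bound applies.
2. We give a finite-sample upper confidence bound for $\Gamma_j$ whose error scales with $\Gamma_j$ itself (Theorem 2).
3. We remove the known noise model from robust training. With $K$ proxy values, $e^d$ models and fixed group sizes, about $K^{1-\Theta(\epsilon)}d^{\Theta(\epsilon)}$ auxiliary samples give a fixed small violation $\epsilon$ with no excess loss (Theorem 3).
4. We prove lower bounds that match both rates up to constant factors (Theorem 4).

The first result is a short duality argument, and the technical work lies in the other three. The noise model cannot be learned at these sample sizes. We instead approximate the worst-case violation by polynomials in the noise model and estimate those polynomials directly.

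## 2 Related work

**Fairness with noisy protected groups:** Lamy et al. [4] and Celis et al. [5] correct the constraints under independent noise, and Celis et al. [6] treat adversarial noise of known rate. Zhu et al. [7] bound the error of disparities measured through proxies. Bharti et al. give tight worst-case bounds from known proxy error rates, for equalized odds with two groups [8] and for multicalibration [9]. We assume neither independence nor known error rates.

**Partial identification:** Besides [1], the closest work is by Kallus et al. [2], who identify the possible disparities of a fixed classifier through Fréchet–Hoeffding inequalities. We use their argument in Theorem 1 and in equation (4). Their inference relies on consistent estimates of $P(G\mid\hat G)$, which in general need $N\gg K$ samples. The dual bounds of Ji et al. [10] remain valid when such estimates are poor, but can then be loose. Our bounds are valid and nearly sharp even when $N\ll K$.

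**Estimating nonsmooth functionals:** Polynomial approximation and moment matching are established methods [11–14]. Jiao et al. [15] use them for the $L_1$ distance, where order $K/\log K$ samples are needed for constant additive error. Our large-sample rate has the same form as theirs. Related rates arise for populations of coins [16, 17], and Zeng et al. [18] obtain $\sqrt K/N$ rates for a second-order functional when the covariate distribution is known. The elements we add are relative error for a maximum of nonsmooth functionals, sharp dependence on group size, and optimal uniformity over a model class.

## 3 Optimization problem setup

Let $(X,Y,G,\hat G)$ be jointly distributed, with $G\in\{1,\dots,m\}$ and $\hat G\in\{1,\dots,K\}$. The features $X$ may include $\hat G$. Write
$$q_k=P(\hat G=k),\qquad u_{jk}=P(G=j\mid \hat G=k),\qquad \mu_j=P(G=j)>0 .$$
Values with $q_k=0$ are ignored. Let $p_j$ and $\hat p_k$ be the laws of $(X,Y)$ given $G=j$ and given $\hat G=k$.

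A model $\theta\in\Theta$ has objective $f(\theta)$ and fairness metric $h(\theta,X,Y)$. As in [1], the values of $h(\theta,\cdot,\cdot)$ lie in an interval of length one. For demographic parity, $h=\hat Y-\mathbb E\hat Y$, where $\hat Y$ is the prediction. Put $g_j(\theta)=\mathbb E_{p_j}h$ and $\hat g_k(\theta)=\mathbb E_{\hat p_k}h$. We want $g_j(\theta)\le0$ for all $j$, whereas the naïve approach solves
$$\min_\theta f(\theta)\quad\text{s.t.}\quad \hat g_k(\theta)\le0\ \ \text{for all }k. \tag{1}$$

As in the theorems of [1], the law of the main data $(X,Y,\hat G)$ is known, and hence so is $q$. This is literally true when the main dataset is the population of interest. Our only information about $G$ is an auxiliary sample of $N$ independent copies of $(G,\hat G)$.

All rates are expressed through one function. For $1\le d\le K$, let
$$\ell_d=\log\frac{eK}{d},\qquad \rho_d(M)=\min\left\{1,\ \frac{\log\big(1+\sqrt{K\ell_d/M}\big)}{\ell_d}\right\},\qquad\rho_d(0)=1 .$$
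For $\epsilon<1$, the inequality $\rho_d(M)\le\epsilon$ holds exactly when
$$M\ \ge\ \frac{K\ell_d}{(e^{\epsilon\ell_d}-1)^2}\ \asymp\ \begin{cases}\ell_d\,K^{1-2\epsilon}d^{2\epsilon},&\epsilon\ge1/\ell_d,\\[2pt] K/(\epsilon^2\ell_d),&\epsilon\le1/\ell_d.\end{cases}\tag{2}$$

## 4 Exact bounds for the naïve approach

### 4.1 The worst-case violation

Let $B(u,r)=\min(u,r)-ur$, and define
$$\Delta_j=\min_{p\,\in\,\mathrm{conv}\{\hat p_k\}}TV(p_j,p),\qquad \Gamma_j=\frac1{\mu_j}\max_{0\le r\le1}\sum_kq_kB(u_{jk},r).\tag{3}$$

**Theorem 1** (proof in Appendix A). *Every $\theta$ feasible for (1) satisfies $g_j(\theta)\le\Delta_j\le\Gamma_j$. Both bounds are exact:*

1. *For every law of $(X,Y,G,\hat G)$, the supremum of $g_j$ over metrics $h$ satisfying the constraints in (1) is $\Delta_j$.*
2. *Every law of $(G,\hat G)$ extends to a law of $(X,Y,G,\hat G)$ under which a zero-error classifier has exact demographic parity on $\hat G$ and violation $\Gamma_j$ on group $j$.*

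When the two label sets agree, $\Delta_j\le TV(p_j,\hat p_j)$, so Theorem 1 of [1] follows. The next lemma compares $\Gamma_j$ with their error-rate bound.

**Lemma 1** (proof in Appendix A). *$\Gamma_j$ is the minimum of $P(\tilde G\ne j\mid G=j)$ over all randomized relabelings $\tilde G$ of $\hat G$ with $P(\tilde G=j)=\mu_j$. Moreover, $v_j=\sum_kq_ku_{jk}(1-u_{jk})$ satisfies $\mu_j\Gamma_j\le v_j\le2\mu_j\Gamma_j$.*

The bound of [1] corresponds to $\tilde G=\hat G$, which is allowed only if the proxy preserves the group's size. Otherwise the error rate is not a valid bound. For example, take two groups with $\mu_1=0.1$ and flip each label with probability $0.2$. The error rate is $0.2$, but $\Gamma_1=9/13$. The factor-two inequality is an analogue of the Cover–Hart bound [19].

### 4.2 Certifying the bound from an auxiliary sample

Two natural procedures fail when $N=o(K)$, even for uniform $q$.

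- *Plugging in the empirical table is invalid.* If all $u_{jk}=1/2$, then $\Gamma_j=1/2$. Almost every auxiliary record is alone at its proxy value, so the empirical table gives $o(1)$.
- *Learning a relabeling and measuring its error rate is loose.* If the $u_{jk}$ are independent fair bits, then $\Gamma_j=0$. Any learned relabeling of the right size misses about half of the group.

A valid and nearly exact certificate nevertheless exists.

**Theorem 2** (proof in Appendix C.1). *For each $\delta\in(0,1)$ there are a constant $C$ and a statistic $\hat\Gamma_j$, computed from $q$ and the auxiliary sample, with the following property. For all $K$, all $N$ and all laws of $(G,\hat G)$, with probability at least $1-\delta$,*
$$\Gamma_j\ \le\ \hat\Gamma_j\ \le\ \Gamma_j+C\left(\Gamma_j\,\rho_1(N\mu_j\Gamma_j)+\frac{\sqrt K}{N\mu_j}\right).$$
*On this event, every model feasible for (1), in any model class, has $g_j(\theta)\le\hat\Gamma_j$.*

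Neither $\mu_j$ nor $\Gamma_j$ needs to be known. The certificate is within a constant factor of $\Gamma_j$ once $N\mu_j\Gamma_j\ge\sqrt K$. By (2), it is within a factor $1+\epsilon$ once $N\mu_j\Gamma_j\ge C_\epsilon K^{1-c\epsilon}$. The saving over the $K/\log K$ samples of general TV estimation uses the known marginal $q$ and the constraint $u_{jk}\in[0,1]$.

## 5 Robust approach: soft group assignments with an unknown noise model

### 5.1 The robust constraints

A violation below $\Gamma_j$ calls for stronger constraints than (1). Let $\Psi_j(\theta)$ be the largest value of $g_j(\theta)$ consistent with the laws of $(X,Y,\hat G)$ and $(G,\hat G)$. When $h$ depends only on $(\hat Y,Y)$, this is the soft-assignment constraint $\max_{w\in\mathcal W(\theta)}g_j(\theta,w)$ of [1, 2].

Suppose $h\in[h_0,h_0+1]$, and put $r_{\theta k}(s)=P(h>h_0+s\mid\hat G=k)$. The Fréchet–Hoeffding inequality gives
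$$P(h>h_0+s,\ G=j\mid\hat G=k)\le\min(u_{jk},r_{\theta k}(s)).$$
Equality holds for all $s$ when group $j$ occupies the largest values of $h$. Integrating over $s$,
$$\mu_j\Psi_j(\theta)=\sum_kq_k\left[u_{jk}\,\hat g_k(\theta)+\int_0^1B\big(u_{jk},r_{\theta k}(s)\big)\,ds\right].\tag{4}$$
A distribution $Q$ over $\Theta$ is *robustly feasible* if $\mathbb E_{\theta\sim Q}\Psi_j(\theta)\le0$ for all $j$.

### 5.2 Algorithm and guarantee

**Algorithm 1.**

1. In (4), replace each $B(\cdot,r)$ by the polynomial $F_{n_k,r}$ of Appendix B.
2. For each $j$ and $\theta$, estimate the resulting sum by the statistic $\hat S_j(\theta)$ of Lemma 6. Compute the error radius $e_j$ of Appendix C.2.
3. Return a solution $\hat Q$ of the linear program $\min_Q\mathbb E_Qf$ subject to $\mathbb E_Q\hat S_j\le e_j$ for all $j$.

**Theorem 3** (proof in Appendix C.2). *Let $\Theta$ be finite, $|h|\le2$, and $d=\min\{K,\log(e|\Theta|)\}$. Let $Q^*$ be robustly feasible. With probability at least $1-\delta$,*
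$$\mathbb E_{\hat Q}f\le\mathbb E_{Q^*}f\qquad\text{and}\qquad \mathbb E_{\hat Q}\,g_j\le\mathbb E_{\hat Q}\Psi_j\le C\,\frac{\rho_d(N)}{\sqrt{\mu_j}}\quad\text{for all }j,$$
*where $C$ depends only on $m$ and $\delta$.*

These are the notions of optimality and feasibility used for the ideal algorithm in [1], now obtained without the noise model. For $d=K$ the bound is of order at most $\sqrt{K/(N\mu_j)}$, the cost of learning the whole table. For $d\le K^{0.99}$ and a fixed target violation, (2) shows that polynomially fewer samples suffice.

## 6 Lower bounds

**Theorem 4** (proof in Appendix D). *There are absolute constants $c,K_0>0$ such that the following hold for two groups, all $K\ge K_0$ and all $N\ge1$.*

*(a) Let $0<\mu\le1/2$ and $0<\gamma\le1$. Suppose that $P(\hat\Gamma_1\ge\Gamma_1)\ge0.9$ under every law with $\mu_1=\mu$. Then under some law with $\mu_1=\mu$ and $\Gamma_1\le\gamma$, with probability at least $1/2$,*
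$$\hat\Gamma_1-\Gamma_1\ \ge\ c\min\left\{1,\ \gamma\rho_1(N\mu\gamma)+\frac{\sqrt K}{N\mu}\right\}.$$

*(b) Let $0<\mu\le1/32$ and $d\in\{1,\dots,K\}$. For every learner that outputs a distribution $\hat Q$ over $\Theta$, there is a robustly feasible instance of demographic parity with slack, with $|\Theta|\le2^d$ and $\mu_1,\mu_2\ge\mu$, on which, with probability at least $1/5$,*
$$\mathbb E_{\hat Q}\,g_1\ \ge\ c\min\{1,\ \rho_d(N)/\sqrt\mu\}.$$

Part (b) concerns the actual violation on the true group, and it holds even for learners that ignore the objective.

## 7 Conclusion

We have computed the exact guarantee of the naïve approach for an arbitrary proxy. We have also found the minimax amount of auxiliary data needed to certify it and to train under robust constraints. Both tasks can be much easier than learning the noise model.

The results are statistical. We have not optimized the constants or run experiments, and Algorithm 1 enumerates $\Theta$. Attaining its rate efficiently for large classes remains open, as does the optimal rate when the main dataset is also small.

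## Broader Impact

Smaller auxiliary samples mean that fewer people must disclose a protected attribute. The guarantees require that sample to be representative, and selective nonresponse can invalidate them. A certificate also covers only the chosen groups and metric, whose suitability must be judged separately.

---

In the appendices we fix $j$ and usually drop it. We write $\bar u=1-u$,
$$\Phi(r)=\sum_kq_kB(u_k,r),\qquad D=\max_r\Phi(r)=\mu\Gamma .$$
The function $\Phi$ is concave and piecewise linear, has kinks only at the $u_k$, and vanishes at $0$ and $1$.

## A Proofs for Section 4.1

**Proof of Theorem 1.** Put $\psi(h)=\min_k(\mathbb E_{p_j}h-\mathbb E_{\hat p_k}h)$, which is unchanged when a constant is added to $h$. A feasible $h$ has $\mathbb E_{p_j}h\le\psi(h)$. For any $h$, the translate $h-\max_k\mathbb E_{\hat p_k}h$ is feasible and attains equality. Hence the supremum of $g_j$ is $\sup_{0\le h\le1}\psi(h)$.

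The vectors $(\mathbb E_{p_j}h-\mathbb E_{\hat p_k}h)_k$ form a bounded convex subset of $\mathbb R^K$. The minimax theorem on its closure gives
$$\sup_{0\le h\le1}\psi(h)=\min_{p\in\mathrm{conv}\{\hat p_k\}}\ \sup_{0\le h\le1}(\mathbb E_{p_j}h-\mathbb E_ph)=\Delta_j .$$
For $0\le h\le1$ and $r=\max_k\mathbb E_{\hat p_k}h$, we have $\mathbb E[h\mathbf 1\{G=j\}\mid\hat G=k]\le\min(u_k,r)$. Thus $\psi(h)\le\Phi(r)/\mu$, which proves $\Delta_j\le\Gamma_j$.

For part 2, let $r$ maximize $\Phi$. Choose a binary $Y$ with
$$P(Y=1,G=j\mid\hat G=k)=\min(u_k,r),\qquad P(Y=1,G\ne j\mid \hat G=k)=(r-u_k)_+ ,$$
and set $\hat Y=X=Y$. Every proxy group has positive rate $r$, and $g_j=\Phi(r)/\mu$. ∎

**Proof of Lemma 1.** A relabeling is described by $t_k=P(\tilde G=j\mid\hat G=k)$, with $\sum_k q_kt_k=\mu$. Since $\min(u,r)\le(1-t)u+tr$,
$$\Phi(r)\le\sum_kq_k(1-t_k)u_k=\mu\,P(\tilde G\ne j\mid G=j).$$
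Equality holds if $t$ selects mass $\mu$ in decreasing order of $u_k$ and $r$ is the cutoff value. For the second claim, $B(u,r)\le u\bar u$ gives $D\le v$. Also $\int_0^1B(u,r)\,dr=u\bar u/2$, so $v=2\int_0^1\Phi\le2D$. ∎

## B Polynomial estimators

In Appendices B and C, the symbols $C$ and $\lesssim$ involve constants that depend only on $\delta$. Fix $d\in[1,K]$, and write $\ell=\ell_d$ and $\rho=\rho_d$.

Two independent batch sizes with law $\mathrm{Poi}(\delta N/20)$ fit inside the sample with probability at least $1-\delta/10$, by Markov's inequality. Also $\rho(cM)\le c^{-1/2}\rho(M)$ for $c\le1$. After rescaling $N$, we may therefore assume two independent batches, each of size $\mathrm{Poi}(N)$.

Put $\lambda_k=Nq_k$. In each batch, let $U_k$ and $U'_k$ count the records with $\hat G=k$ inside and outside group $j$. These counts are independent Poisson variables with means $\lambda_ku_k$ and $\lambda_k\bar u_k$. We use the degree parameters
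$$n_k=\left\lfloor\frac{\ell}{400\log(1+\sqrt{\ell/\lambda_k})}\right\rfloor .$$

**Lemma 2.** *(a) If $0\le\omega_k\le q_k$ and $\sum_k\omega_k\le W$, then $\sum_k\omega_k/(n_k+1)^2\lesssim W\rho(NW)^2$.*

*(b) If $\rho(M)\le1/32$, then $\sqrt d\,e^{\ell/16}\lesssim\sqrt M\rho(M)$ and $\sqrt{dK}\,e^{\ell/16}\lesssim M\rho(M)^2$.*

*Proof.* (a) The function $\varphi(x)=\log^2(1+\sqrt x)$ is increasing and concave, with $\varphi(0)=0$. We have $(n_k+1)^{-2}\lesssim\varphi(\ell/\lambda_k)/\ell^2$. Jensen's inequality gives $\sum_k\omega_k\varphi(\ell/\lambda_k)\le W\varphi(K\ell/(NW))$. The sum in question is also at most $W$.

(b) With $x=\sqrt{K\ell/M}$, the hypothesis says $1+x\le e^{\ell/32}$. Using $\log(1+x)\ge x/(1+x)$ and $K=de^{\ell-1}$,
$$M\rho(M)^2\ge\frac{K}{\ell(1+x)^2}\gtrsim de^{7\ell/8}.$$
Both claims follow. ∎

### B.1 Approximation

We use the classical Jackson kernel $J_n(t)=(\sin(nt/2)/\sin(t/2))^8$; see [20]. It is an even trigonometric polynomial of degree $4(n-1)$ with nonnegative Fourier coefficients. On $[0,\pi]$ it is at most $\min(n,\pi/t)^8$, and on $[0,\pi/n]$ it is at least $(2n/\pi)^8$. Hence
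$$\int_0^\pi t^iJ_n(t)\,dt\asymp n^{7-i}\qquad(0\le i\le6).\tag{5}$$

**Lemma 3.** *For every integer $n\ge0$ and $r\in[0,1]$ there is a random variable $R\in[0,1]$ with $\mathbb ER=r$ and $\operatorname{Var}R\lesssim r\bar r/(n+1)^2$. Its law consists of atoms at $0$ and $1$ and, if $n\ge1$, a polynomial density of degree at most $4(n-1)$.*

*Proof.* For $n=0$, take a Bernoulli variable. Otherwise assume $r\le1/2$, by reflection. Let $S\in[0,1]$ have density proportional to $J_n(t)$ at $s=\sin^2(t/2)$. This density is a polynomial in $s$ of degree $4(n-1)$. Since $ds=\frac12\sin t\,dt$, the bounds on $J_n$ give $s_1:=\mathbb ES\asymp n^{-2}$ and $\mathbb ES^2\lesssim s_1/n^2$.

If $r\le s_1$, let $R=S$ with probability $r/s_1$, and $R=0$ otherwise. Then $\mathbb ER=r$ and $\mathbb ER^2\lesssim r/n^2$.

If $r>s_1$, let $a=(r-s_1)/(1-2s_1)\le r$, take an independent uniform angle $\phi$, and set
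$$R=a+(1-2a)S+2\sqrt{a\bar aS\bar S}\cos\phi .$$
Then $\mathbb ER=r$ and $\operatorname{Var}R\le\mathbb ES^2+2as_1\lesssim r/n^2$.

To identify the law of $R$, fix a unit vector $x\in\mathbb R^3$ with $x_3=2a-1$. Draw a unit vector $y$, symmetrically about $x$, with $(1-\langle x,y\rangle)/2=S$. Then $(1+y_3)/2$ has the law of $R$. Each coordinate of a uniform point on the sphere is uniform, so $y$ has a polynomial density of degree at most $4(n-1)$ on the sphere. Averaging this density over rotations about the third axis gives a polynomial in $y_3$ of no larger degree. ∎

Define $F_{n,r}(u)=\mathbb EB(u,R)$. Call a real polynomial $F$ *$n$-admissible* if $\deg F'\le4n$ and $|F'|\le1$ on $[0,1]$. Then $F_{n,r}$ is $n$-admissible. Indeed, the atoms contribute zero, $-F_{n,r}''$ is the density of $R$, and $B$ is 1-Lipschitz in $u$.

The approximation error $E_{n,r}(u)=B(u,r)-F_{n,r}(u)$ equals $\mathbb E(u-R)_+$ for $u\le r$ and $\mathbb E(R-u)_+$ for $u\ge r$. It is therefore convex on each side of $r$, and
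$$0\le E_{n,r}(u)\le\min\left\{u\bar u,\ \sqrt{\operatorname{Var}R},\ \frac{\operatorname{Var}R}{4|u-r|}\right\}.\tag{6}$$

Part (a) below is a pointwise estimate of classical type [20]. Part (b) gives relative error by moving slightly away from the maximizer of $\Phi$.

**Lemma 4.** *(a) $E_{n,r}(u)\lesssim\sqrt{u\bar u}/(n+1)$.*

*(b) Let $r^*$ maximize $\Phi$, and let $v\le V$ and $0<\epsilon\le1/32$. One of the points $r=r^*\pm2\epsilon$ lies in $[0,1]$ and satisfies*
$$D-\sum_kq_kF_{n_k,r}(u_k)\lesssim V\big(\epsilon+\rho(NV)^2/\epsilon\big).$$

*Proof.* (a) If $r\bar r\le2u\bar u$, use the second bound in (6). Otherwise $|u-r|\ge r\bar r-u\bar u\ge r\bar r/2$, and the geometric mean of the first and third bounds suffices.

(b) The argument uses only the mean and variance of $R$, and $B(\bar u,\bar r)=B(u,r)$. So assume $r^*\le1/2$ and take $r=r^*+2\epsilon$. Concavity gives $\Phi(r)\ge(1-4\epsilon)D$. The right derivative of $\Phi$ at $r^*$ is nonpositive, so
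$$\sum_{u_k>r^*}q_k\bar u_k\le\sum_{u_k\le r^*}q_ku_k\le2v.\tag{7}$$
We bound the error in three ranges.

- If $u\le r-\epsilon$, then convexity, (6) and $r-\epsilon\ge r/2$ give
$$E_{n,r}(u)\le\frac{u}{r-\epsilon}E_{n,r}(r-\epsilon)\lesssim\frac{u\bar u}{\epsilon(n+1)^2}.$$
- If $u\ge7/8$, then likewise $E_{n,r}(u)\le8\bar uE_{n,r}(7/8)\lesssim u\bar u/(n+1)^2$.
- If $r-\epsilon<u<7/8$, then $E_{n,r}(u)\lesssim\frac1{n+1}\le\epsilon+\frac1{\epsilon(n+1)^2}$. By (7), the proxy values in this range have total mass at most $16v$.

Set $\omega_k=q_ku_k\bar u_k$ in the first two ranges and $\omega_k=q_k$ in the third. Then $\sum_k\omega_k\le17V$ and
$$\sum_kq_kE_{n_k,r}(u_k)\lesssim\sum_k\omega_k\Big(\epsilon+\frac1{\epsilon(n_k+1)^2}\Big).$$
Lemma 2(a) and $D\le V$ finish the proof. ∎

### B.2 Estimation

**Lemma 5.** *If $F$ is $n_k$-admissible, then $F(u_k)$ has an unbiased estimator, based on $(U_k,U_k')$, with variance $\lesssim e^{\ell/8}(u_k\bar u_k/\lambda_k+\lambda_k^{-2})$.*

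*Proof.* Drop $k$. Let $H(a,b)=F(a(2-a-b))$, so that $H(u,\bar u)=F(u)$. Replace each monomial $a^ib^l$ of $H$ by $(U)_i(U')_l/\lambda^{i+l}$, where $(U)_i$ is a falling factorial. This gives an unbiased estimator $\hat H$.

Let $Z,Z'$ be independent standard complex Gaussians, with $\mathbb E|Z|^2=1$. Put $\xi_1=\sqrt{u/\lambda}\,Z$ and $\xi_2=\sqrt{\bar u/\lambda}\,Z'$. With $*$ denoting conjugation,
$$\mathbb E\big[(1+s/\lambda)^U(1+t/\lambda)^U\big]=e^{u(s+t)+ust/\lambda}=\mathbb E\,e^{s(u+\xi_1)+t(u+\xi_1^*)} .$$
Comparing coefficients, and doing the same for $U'$, yields
$$\operatorname{Var}\hat H=\mathbb E|H(u+\xi_1,\bar u+\xi_2)-F(u)|^2=\mathbb E|F(u+\xi)-F(u)|^2,$$
where $\xi=\bar u\xi_1-u\xi_2-\xi_1(\xi_1+\xi_2)$. With $\zeta=|Z|+|Z'|$ and $\tau=\zeta/\sqrt\lambda$, we have $|\xi|\le\sqrt{u\bar u}\,\tau+\tau^2$.

We use Bernstein's ellipse inequality [20]. It says that a polynomial of degree at most $L$, bounded by one on $[0,1]$, has modulus at most $e^{Ls}$ at any complex $z$ with $|z|+|1-z|=\cosh s$, $s\ge0$. Separating the cases $u\ge\tau^2$ and $u<\tau^2$ gives
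$$|u+\xi|-u-\operatorname{Re}\xi\le\min\{2|\xi|,\ |\xi|^2/(2u)\}\le4\tau^2 .$$
The same bound holds with $(\bar u,-\xi)$ in place of $(u,\xi)$. Along the segment from $u$ to $u+\xi$ we thus have $\cosh s\le1+8\tau^2$, and so $e^{s/2}\le1+4\tau$. Applying the ellipse inequality to $F'$ gives $|F(u+\xi)-F(u)|\le|\xi|(1+4\tau)^{8n}$. By Cauchy–Schwarz,
$$\operatorname{Var}\hat H\lesssim(u\bar u/\lambda+\lambda^{-2})\,\big(\mathbb E(1+4\tau)^{32n}\big)^{1/2}.$$

Finally, $\log(1+xy)\le(1+y)\log(1+x)$ for $x,y\ge0$. Take $x=\sqrt{\ell/\lambda}$ and $y=4\zeta/\sqrt\ell$. The choice of $n$ gives
$$32n\log(1+4\tau)\le0.08(\ell+4\zeta\sqrt\ell)\le0.24\,\ell+0.32(|Z|^2+|Z'|^2).$$
Since $|Z|^2$ and $|Z'|^2$ are standard exponentials, $\mathbb E(1+4\tau)^{32n}\lesssim e^{\ell/4}$. ∎

To estimate many polynomials at once, we clip these estimators around a pilot. From the first batch, define
$$\tilde u_k=\min(U_k/\lambda_k,\tfrac12)+\tfrac12-\min(U'_k/\lambda_k,\tfrac12)\in[0,1].$$
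We claim that $\lambda_k^2\,\mathbb E(\tilde u_k-u_k)^2\lesssim\lambda_ku_k\bar u_k+1$. For $u_k\in[1/4,3/4]$ this follows from the Poisson variances. For $u_k<1/4$, use
$$\lambda_k|\tilde u_k-u_k|\le|U_k-\lambda_ku_k|+(\lambda_k/2-U_k')_+$$
and the Chernoff bound $P(U_k'<\lambda_k/2)\le e^{-\lambda_k/24}$. The remaining case is symmetric. By Markov's inequality, with probability at least $1-\delta/10$,
$$\sum_k\lambda_k^2(\tilde u_k-u_k)^2\le C(Nv+K).\tag{8}$$

**Lemma 6.** *Let a number $V$ and a family $\mathcal F$ of tuples $F=(F_k)_k$ be determined by the first batch, with each $F_k$ being $n_k$-admissible. Assume that $\log|\mathcal F|\lesssim d$ or $d=K$. There are estimates $\hat S(F)$ such that, given any first batch satisfying (8) and $v\le V$, with probability at least $1-\delta/10$,*
$$\max_{F\in\mathcal F}\Big|\hat S(F)-\sum_kq_kF_k(u_k)\Big|\lesssim\frac{\sqrt d\,e^{\ell/16}\sqrt{NV+K}}{N}.$$

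*Proof.* If $d=K$, take $\hat S(F)=\sum_kq_kF_k(\tilde u_k)$, and apply Cauchy–Schwarz and (8).

Otherwise, let $\hat H_k$ be the estimator of Lemma 5 on the second batch, and put $T_k=q_k(\hat H_k-F_k(\tilde u_k))$. Given the first batch, the $T_k$ are independent. By Lemma 5 and (8),
$$\sum_k\mathbb ET_k^2\le\sigma^2:=Ce^{\ell/8}(NV+K)/N^2 .$$
Let $T_k^\circ$ be $T_k$ clipped to $[-\sigma/\sqrt d,\sigma/\sqrt d]$, and set $\hat S(F)=\sum_k(q_kF_k(\tilde u_k)+T_k^\circ)$. Clipping changes the mean by at most $(\sqrt d/\sigma)\sum_k\mathbb ET_k^2\le\sigma\sqrt d$. By Bernstein's concentration inequality, $\hat S(F)$ deviates from its mean by more than $x\sigma\sqrt d$ with probability at most $2\exp(-x^2d/(2+4x/3))$. Take $x$ to be a large constant and apply a union bound. ∎

## C Proofs for Sections 4.2 and 5

### C.1 Proof of Theorem 2

Use Appendix B with $d=\sqrt K$, so that $\rho\le2\rho_1$. We first construct $\hat D$ with
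$$0\le\hat D-D\lesssim D\rho(ND)+\sqrt K/N.\tag{9}$$

**A constant-factor bound.** From the first batch, compute $\hat v=\sum_kU_kU_k'/(N^2q_k)$. Its mean is $v$, and its variance is
$$\sum_k\frac{u_k\bar u_k(1+\lambda_k)}{N^2}\le\frac K{N^2}+\frac vN .$$
By Chebyshev's inequality, $|\hat v-v|\le v/2+C\sqrt K/N$ with probability at least $1-\delta/10$. Put $V=2\hat v+2C\sqrt K/N$. By Lemma 1,
$$D\le v\le V\le6D+4C\sqrt K/N .$$
Let $M=NV$ and $\epsilon=\rho(M)\le\rho(ND)$. For (9) it suffices to achieve $0\le\hat D-D\lesssim V\epsilon$. If $\epsilon>1/32$, take $\hat D=V$. From now on, assume $\epsilon\le1/32$.

**Candidate maximizers.** Let $u'_k$ be $u_k$ rounded down to a multiple of $s_k=M\epsilon/(K\lambda_k)$. Then $\sum_kq_k|u_k-u_k'|\le V\epsilon$. By (8) and Lemma 2(b),
$$\lambda_k|\tilde u_k-u_k|\lesssim\sqrt{M+K}\lesssim M\epsilon .$$
So $u_k'$ is one of the multiples of $s_k$ within distance $CKs_k$ of $\tilde u_k$. Let $\mathcal R$ consist of the points $z\pm2\epsilon\in[0,1]$, where $z$ ranges over these multiples for all $k$. This set is computed from the first batch and has $O(K^2)$ elements.

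Replacing $u$ by $u'$ changes each of $v$, $D$ and $\sum_kq_kF_{n_k,r}(u_k)$ by at most $V\epsilon$, since the functions involved are 1-Lipschitz. The function $\Phi$ for $u'$ is maximized at one of the $u_k'$. Apply Lemma 4(b) to $u'$, with $2V$ in place of $V$. Together with (6), this gives
$$D-CV\epsilon\le\max_{r\in\mathcal R}\sum_kq_kF_{n_k,r}(u_k)\le D .$$
Since $\log|\mathcal R|\lesssim d$, Lemmas 6 and 2(b) estimate all these sums with error $\lesssim(M\epsilon+M\epsilon^2)/N\lesssim V\epsilon$. Let $\hat D$ be the largest estimate plus a sufficiently large constant times $V\epsilon$. Then (9) holds.

**Normalization.** Let $\hat\mu=\sum_kU_k/N$, from the first batch. With probability at least $1-\delta/10$,
$$|\hat\mu-\mu|\le C_1\sqrt{\mu/N}.\tag{10}$$
Let $\mu_-$ be the least nonnegative number that satisfies (10) in place of $\mu$. Then $0\le\mu-\mu_-\le2C_1\sqrt{\mu/N}$. Set $\hat\Gamma=\min(1,\hat D/\mu_-)$, with value $1$ if $\mu_-=0$. Since $\Gamma\le1$, we have $\hat\Gamma\ge\Gamma$.

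If $N\mu$ is below a large constant, the claimed upper bound is trivial. Otherwise $\hat\Gamma\le(\hat D/\mu)(1+C/\sqrt{N\mu})$. Moreover,
$$(N\mu)^{-1/2}\lesssim\rho(N\mu)\le\rho(ND),$$
by Lemma 2(b) if $\rho(N\mu)\le1/32$, and trivially otherwise. The theorem now follows from (9). The failure probabilities sum to less than $\delta$. ∎

### C.2 Proof of Theorem 3

Use Appendix B for each group, with $\delta/m$ in place of $\delta$, and write $\rho=\rho_d(N)$. If $\rho>1/32$, set $e_j=\infty$. The claim is then trivial, because $\Psi_j\le2$.

Assume $\rho\le1/32$. By (10), $V_j=2\hat\mu_j+C/N$ satisfies $v_j\le\mu_j\le V_j\lesssim\mu_j+1/N$. Step 1 of the algorithm produces the polynomials
$$F_{\theta k}(u)=u\,\hat g_k(\theta)+\int_0^1F_{n_k,r_{\theta k}(s)}(u)\,ds,$$
and $F_{\theta k}/3$ is $n_k$-admissible. By (4), Lemma 4(a), Cauchy–Schwarz and Lemma 2(a),
$$\Big|\mu_j\Psi_j(\theta)-\sum_kq_kF_{\theta k}(u_{jk})\Big|\lesssim\sum_k\frac{q_k\sqrt{u_{jk}}}{n_k+1}\lesssim\sqrt{\mu_j}\,\rho .$$
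By Lemmas 6 and 2(b), the estimation error is $\lesssim\sqrt{V_j}\,\rho+\rho^2$, uniformly in $\theta$. Hence, with probability at least $1-\delta$, for all $j$ and $\theta$,
$$|\hat S_j(\theta)-\mu_j\Psi_j(\theta)|\le e_j:=C(\sqrt{V_j}\,\rho+\rho^2).$$

On this event $Q^*$ is feasible in Step 3, which proves the claim about $f$. Lemma 2(b) also gives $1/N\lesssim\rho^2$, so
$$\mathbb E_{\hat Q}\Psi_j\le\frac{2e_j}{\mu_j}\lesssim\frac\rho{\sqrt{\mu_j}}+\frac{\rho^2}{\mu_j}.$$
If $\rho\le\sqrt{\mu_j}$, the first term dominates. Otherwise the claim follows from $\Psi_j\le2$. ∎

## D Proofs for Section 6

All constants in this appendix are absolute. We compare mixtures of sample distributions. Their TV distance is nondecreasing in the sample size, and $P(\mathrm{Poi}(N)\ge N)\ge1/2$. The distance for $N$ samples is therefore at most twice the distance for $\mathrm{Poi}(N)$ samples.

### D.1 Two indistinguishable priors

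**Lemma 7.** *For each $n\ge1$ there are laws $\nu_0,\nu_1$ of $t\in[-\pi,\pi]$ that agree on trigonometric polynomials of degree at most $2n$ and satisfy*
$$\mathbb E_it^4\lesssim n^{-4}\quad(i=0,1),\qquad\mathbb E_0|\sin t|-\mathbb E_1|\sin t|\gtrsim1/n .$$

*Proof.* Normalize $J_n$ to a probability density $\kappa$. Give $\nu_0$ the density $\kappa(t)(1-\cos6nt)$, and $\nu_1$ the density $\kappa(t)(1+\cos6nt)$. All frequencies of $\kappa(t)\cos6nt$ exceed $2n$ in absolute value. So these are probability densities, and they agree as claimed. The moment bound follows from (5).

Let $c_l=\int\kappa(t)\cos lt\,dt\ge0$, which vanishes for $|l|\ge4n$. The expansion
$$|\sin t|=\frac2\pi-\frac2\pi\sum_{l\ne0\text{ even}}\frac{e^{ilt}}{l^2-1}$$
gives
$$\mathbb E_0|\sin t|-\mathbb E_1|\sin t|=\frac4\pi\sum_{l\text{ even},\,|l|<4n}\frac{c_l}{(6n+l)^2-1}\gtrsim\frac{\kappa(0)+\kappa(\pi)}{n^2}\gtrsim\frac1n .\qquad∎$$

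For $\lambda>0$ and $L\ge1$, put
$$\ell=\log(eL),\qquad z=\max(1,\ell/\lambda),\qquad\beta=\tfrac14\min(1,\sqrt{\ell/\lambda}),\qquad n_0=\Big\lceil\frac{16\ell}{\log(ez)}\Big\rceil .$$
Checking the cases $\lambda\ge\ell$ and $\lambda<\ell$ gives
$$\beta/n_0\gtrsim\min\{1,\ \log(1+\sqrt{\ell/\lambda})/\ell\}.\tag{11}$$

**Lemma 8.** *Let $n\ge n_0$ and $t\sim\nu_i$. Let either $u=\frac12+\beta\sin t$, or $u=(\sqrt r+\beta\sin t)^2$ with $r\le1/16$. Given $u$, observe independent Poisson counts with means $\lambda u$ and $\lambda\bar u$. The laws of the observation for $i=0,1$ are within TV distance $(eL)^{-4}$.*

*Proof.* Let $\mathcal L_u$ be the likelihood ratio against a reference value $u_0$. A direct computation gives
$$\mathbb E_{u_0}\mathcal L_u\mathcal L_{u'}=\exp\Big(\frac{\lambda(u-u_0)(u'-u_0)}{u_0\bar u_0}\Big).\tag{12}$$
In the first case, take $u_0=1/2$. In the second, take $u_0=(\sqrt r+\beta)^2\le1/4$, for which $|u-u_0|\le4\beta\sqrt{u_0}$. In both cases,
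$$\frac{\lambda(u-u_0)^2}{u_0\bar u_0}\le y:=2\min(\lambda,\ell).$$
The first $n$ moments of $u$ agree under the two priors. Also $ey/n_0\le e\log(ez)/(8z)\le(ez)^{-1/2}$. Cauchy–Schwarz and the power series of (12) now give
$$TV^2\le\sum_{i>n}\frac{y^i}{i!}\le\Big(\frac{ey}{n_0}\Big)^{n_0}\le e^{-8\ell}.\qquad∎$$

### D.2 Proof of Theorem 4(a)

Take $L=\lfloor(K-2)/2\rfloor$ pairs of equally likely proxy values, of total mass $s\le2\mu$. The posteriors in pair $b$ are $u_b$ and $\bar u_b$. Add a value with posterior $1$ and mass $\mu-s/2$, and a value with posterior $0$ and mass $1-\mu-s/2$. Then $\mu_1=\mu$. Since $\Phi$ is symmetric about $1/2$,
$$\Gamma_1=\frac{s}{2\mu L}\sum_b\min(u_b,\bar u_b).$$
Under Poisson sampling, a sufficient statistic for pair $b$ consists of two independent counts with means $\lambda u_b$ and $\lambda\bar u_b$, where $\lambda=Ns/L$.

**First term.** Let $s=2\mu\gamma$, so that $\Gamma_1\le\gamma$. Draw $u_b=\frac12+\beta\sin t_b$ independently, with $t_b\sim\nu_i$ and $n=n_0$. By Lemma 7, the mean of $\Gamma_1$ is larger under $\nu_1$ by $\gtrsim\gamma\beta/n$. Its standard deviation under either prior is $\lesssim\gamma\beta/(n\sqrt L)$.

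For $K_0$ large, Chebyshev's inequality and (11) give thresholds with $x_1-x_0\gtrsim\gamma\rho_1(N\mu\gamma)$ such that $\Gamma_1\le x_0$ under $\nu_0$ and $\Gamma_1\ge x_1$ under $\nu_1$, each with probability at least $0.95$. By Lemma 8, the two laws of the $N$-sample are within distance $0.1$.

Validity forces $\hat\Gamma_1\ge x_1$ with probability at least $0.85$ under $\nu_1$. Hence $\hat\Gamma_1-\Gamma_1\ge x_1-x_0$ with probability at least $0.7$ under $\nu_0$, and therefore under some fixed law.

**Second term.** Let $s=\min\{2\mu,\sqrt L/(10N)\}$. Compare independent fair bits $u_b$, for which $\Gamma_1=0$, with $u_b\equiv1/2$, for which $\Gamma_1=s/(4\mu)$. By (12), the Poissonized $\chi^2$ divergence is $(\cosh\lambda)^L-1\le e^{1/200}-1$. The $N$-sample laws are again within distance $0.1$. So under some law with $\Gamma_1=0$, with probability at least $0.8$,
$$\hat\Gamma_1\ge\frac s{4\mu}\gtrsim\min\Big\{1,\frac{\sqrt K}{N\mu}\Big\}.$$
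The larger of the two bounds proves (a). ∎

### D.3 Proof of Theorem 4(b)

Let $L_0$ be a large constant, and take $K_0\ge2L_0$. We may assume $d\le K/(2L_0)$, because reducing a larger $d$ to $\lfloor K/(2L_0)\rfloor$ changes $\rho_d$ by at most a constant factor.

**The instance.** Form $d$ pairs of blocks, each block containing $L=\lfloor K/(2d)\rfloor\ge L_0$ proxy values. All $2dL$ values are equally likely, so $\lambda=N/(2dL)$. Put $r=2\mu$. Let $Y\sim\mathrm{Bernoulli}(r)$ be independent of $\hat G$, and let $X=(Y,\hat G)$. Couple $G$ and $Y$ so that
$$P(G=1,Y=1\mid\hat G=k)=\min(u_k,r).$$
For $s\in\{0,1\}^d$, the model $\theta_s$ predicts $Y$ on block $s_b$ of each pair $b$, and predicts $0$ elsewhere. Take $h=\hat Y-\mathbb E\hat Y-\alpha$. Let $A_{b,i}$ be the average of $\min(u_k,r)$ over block $i$ of pair $b$. Then
$$g_1(\theta_s)=\Psi_1(\theta_s)=\frac1{2d\mu_1}\sum_bA_{b,s_b}-\frac r2-\alpha.\tag{13}$$

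**The prior.** For a large constant $C_0$, let $n=\max\{n_0,\lceil C_0\beta/\sqrt r\rceil\}$ and $\eta=\beta/(n\sqrt r)\le1/C_0$. By (11),
$$\eta\gtrsim\min\{1,\rho_d(N)/\sqrt\mu\}.$$
Draw $s^*$ uniformly from $\{0,1\}^d$. Draw $u_k=(\sqrt r+\beta\sin t_k)^2$ independently, with $t_k\sim\nu_0$ in block $s_b^*$ of pair $b$, and $t_k\sim\nu_1$ in the other block.

We have $u-r=2\sqrt r\beta\sin t+\beta^2\sin^2t$. By Lemma 7, $u$ has the same mean $\mu^\circ$ under both priors, and $\mathbb E_i(u-r)^2\lesssim r^2\eta^2$. For $a_i=\mathbb E_i\min(u,r)$, the same lemma gives
$$a_1-a_0=\tfrac12\big(\mathbb E_0|u-r|-\mathbb E_1|u-r|\big)\ge r(c\eta-C\eta^2).$$
For $C_0$ large, $a_0,a_1,\mu^\circ\in[3r/4,5r/4]$ and $\Lambda:=(a_1-a_0)/(2\mu^\circ)\gtrsim\eta$. Choose
$$\alpha=\frac{a_0}{2\mu^\circ}-\frac r2+\frac\Lambda{16}.$$

**Concentration.** Both $|\mu_1-\mu^\circ|$ and the average over blocks of $|A_{b,i}-\mathbb E[A_{b,i}\mid s^*]|$ have expectation $\lesssim r\eta/\sqrt L$. Let $\mathrm{dist}$ denote normalized Hamming distance. For $L_0$ large, Markov's inequality and (13) show that, with probability at least $0.95$, we have $\mu_1\ge\mu$ and
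$$\Lambda\big(\mathrm{dist}(s,s^*)-\tfrac18\big)\le g_1(\theta_s)\le\Lambda\,\mathrm{dist}(s,s^*)\qquad\text{for all }s.\tag{14}$$
Group 2 has mass at least $3/4$. Its positive rate under any coupling is therefore at most $2r/3<r/2+\alpha$. So $\theta_{s^*}$ is robustly feasible whenever (14) holds.

**Testing.** We finish with Assouad's argument. By Lemma 8, the laws of the $N$-sample given $s_b^*=0$ and given $s_b^*=1$ are within distance $4L(eL)^{-4}\le0.1$. Hence $\mathbb E_{s\sim\hat Q}\,\mathrm{dist}(s,s^*)$ has expectation at least $0.45$, and it is at least $1/4$ with probability at least $4/15$.

With probability at least $4/15-0.05>1/5$, the instance therefore meets the conditions of the theorem and $\mathbb E_{\hat Q}\,g_1\ge\Lambda/8$. Averaging over the prior yields a fixed instance with the stated property. ∎
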